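# The Price of Confidence in Online Principal Component Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples Oja's iteration needs to reach squared sine error $\varepsilon$ with probability $1-\delta$ when its stepsizes are chosen in the best possible way. For Gaussian data in fixed dimension, as $\delta\to0$, the answer is
$$
(1+o(1))\,\frac{\lambda_1\lambda_2}{(\lambda_1-\lambda_2)^2}\left[\frac12\log^2\frac1\delta+\frac2\varepsilon\log\frac1\delta\right].
$$
The lower bound covers every deterministic sequence of nonnegative stepsizes. The upper bound holds from every starting point, including saddle points. The second term is the statistical cost of the problem. The first comes from rare runs that reach the principal component, return to a saddle point, and stay there. As a result, no schedule makes the failure probability exponentially small in the sample size. We also find the exact sample complexity for a constant stepsize, and show that the order $\log^2(1/\delta)$ persists for a class of bounded distributions.

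## 1 Introduction

Let $Z\in\mathbb R^d$ be a centered random vector whose covariance has eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d>0$. Principal component analysis (PCA) estimates the leading eigenvector from independent copies $Z^{(1)},\dots,Z^{(n)}$. Its minimax risk is governed by the quantity [17]
$$
\sigma_*^2=\frac{\lambda_1\lambda_2}{(\lambda_1-\lambda_2)^2}.
$$
For Gaussian or bounded data, the top eigenvector of the sample covariance reaches any fixed accuracy with probability $1-\delta$ from $O(\log(1/\delta))$ samples. Oja's iteration [16] avoids storing that matrix:
$$
w^{(t)}=\Pi\left[w^{(t-1)}+\beta_tZ^{(t)}(Z^{(t)})^\top w^{(t-1)}\right],\qquad \Pi x=x/\|x\|.
$$

Li, Wang, Liu and Zhang [15] describe a typical run in three phases. Noise pushes the iterate off the *equator*, the set of unit vectors orthogonal to the principal component. The mean flow carries it to a pole, and it then fluctuates there. In their appendix they remark informally that a large stepsize can send a well-placed iterate back toward the equator, so that small stepsizes help to keep failures rare.

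Small stepsizes, however, also slow the escape from the equator. This raises the question we study: **how small can the failure probability be made by balancing these two risks?**

**Our Contributions.** Write $L=\log(1/\delta)$.

1. For Gaussian data, the optimal sample complexity is $(1+o(1))\sigma_*^2(L^2/2+2L/\varepsilon)$, uniformly for $\varepsilon$ bounded away from 1. At any fixed accuracy, the smallest failure probability attainable with $n$ samples is therefore
$$
\exp\left(-(1+o(1))\sqrt{2n}/\sigma_*\right).
$$
2. With a constant stepsize, as in [15], the sample complexity at fixed $\varepsilon$ is $(1+o(1))\sigma_*^2L^2/\varepsilon$. This is larger by the factor $2/\varepsilon$.
3. For bounded data whose density is bounded below near the origin, the sample complexity at fixed $\varepsilon$ with bounded stepsizes is still of order $L^2$.

**Related Literature.** Jain et al. [12] and Allen-Zhu and Li [1] proved near-optimal global rates with polynomial dependence on $1/\delta$. Huang, Niles-Weed and Ward [11] obtain logarithmic dependence after a burn-in of $\tilde O(\delta^{-2})$ steps. The global bound of Chou and Wang [5] for the unnormalized rule also contains $\delta^{-2}$. In the recent analysis of Gu, Kumar, Tian and Yang [10], a single run still costs a polynomial in $1/\delta$. They obtain polylogarithmic dependence by aggregating independent runs, as do Kumar and Sarkar [14].

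These results are nonasymptotic, track the dimension, and assume less about the data than we do. For the distributions considered here, we replace their polynomial dependence on $1/\delta$ for a single run by the optimal dependence. We know of no earlier proof that the order $\log(1/\delta)$ is unattainable. Dey [6] finds exact constants for typical runs in the different regime $n\asymp d\log d$.

**More Literature.** General results on saddle escape give polylogarithmic dependence on $1/\delta$ under injected or dispersive noise [7, 9]. Typical exit times from a saddle go back to Kifer [13].

Our proofs use several classical ideas. Changing measure along the reversed flow comes from Freidlin–Wentzell theory [8], and the statistical lower bound follows Bahadur [2]. Lyapunov functions with a negative power near a repelling set appear in [3]. Optimizing a schedule against a large deviation rate is familiar from simulated annealing [4], where the obstacle is a local minimum instead of a saddle.

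**Organization.** §2 gives the settings. §3 constructs two Lyapunov functions. §4 states the sample complexity theorems, and §5 contains concluding remarks. All proofs are in Appendix A.

## 2 Settings

The dimension $d\ge2$ and the data distribution are fixed. We work in the eigenbasis. The samples $Y^{(t)}$ are independent copies of $Y$, with $\mathbb E\,YY^\top=\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, and
$$
v^{(t)}=\Pi\left[\left(I+\beta_tY^{(t)}(Y^{(t)})^\top\right)v^{(t-1)}\right]. \tag{1}
$$
Any product of the matrices in (1) has all singular values at least 1. We write $v=(v_1,v_\perp)$ and $\operatorname{err}(v)=\sin^2\angle(v,e_1)=\|v_\perp\|^2$. A run *fails* if $\operatorname{err}(v^{(n)})>\varepsilon$.

**Assumption 2.1.** $Y\sim N(0,\Lambda)$.

**Assumption 2.2.** $\|Y\|^2\le B$, and the law of $Y$ dominates a positive multiple of Lebesgue measure on a ball centered at the origin.

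A *schedule* is a deterministic sequence $\beta_1,\dots,\beta_n\ge0$. It may depend on $\Lambda$, $\varepsilon$ and $\delta$. Let $N(\varepsilon,\delta)$ be the least $n$ for which some schedule fails with probability at most $\delta$ when $v^{(0)}$ is uniform on the sphere. Define $\overline N(\varepsilon,\delta)$ by requiring the same of one schedule from every starting point. Then $N\le\overline N$.

Put
$$
\Delta=\lambda_1-\lambda_2,\qquad \kappa=\frac1{\lambda_2}-\frac1{\lambda_1},\qquad\text{so that}\qquad \kappa\Delta=\kappa^2\lambda_1\lambda_2=\sigma_*^{-2}.
$$

## 3 A Theory of Large Deviations for PCA

In this section, $v'$ denotes the result of one step of size $\beta$ from the unit vector $v$.

### 3.1 Global Exponential Moments

Define
$$
V(v)=v^\top\Lambda^{-1}v-\lambda_1^{-1},\qquad\text{so that}\qquad \kappa\operatorname{err}(v)\le V(v)\le\lambda_d^{-1}\operatorname{err}(v).
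$$
The minimum of $V$ on the equator is $\kappa$.

**Theorem 3.1.** *Under Assumption 2.1, for each $\alpha\in(0,1)$ there is a constant $C$ such that, for all $\beta>0$ and all unit $v$,*
$$
\mathbb E\exp\left(\frac{\alpha}{\beta}\big(V(v')-V(v)\big)\right)\le\left(1+4\alpha(1-\alpha)\Delta\,v_1^2V(v)\right)^{-1/2}+C\beta .
$$

If $V(v)\le\zeta<\kappa$, then $v_1^2\ge1-\zeta/\kappa$. Concavity of the logarithm then gives
$$
\mathbb E\,e^{\alpha V(v')/\beta}\le\exp\big((\alpha/\beta-c_\zeta)V(v)+C\beta\big), \tag{2}
$$
where $c_\zeta=(2\zeta)^{-1}\log\big(1+4\alpha(1-\alpha)\Delta(1-\zeta/\kappa)\zeta\big)>0$. Note that $c_\zeta\to2\alpha(1-\alpha)\Delta$ as $\zeta\to0$.

### 3.2 Escape from the Equator

Theorem 3.1 gives no contraction where $v_1=0$, so we need a second function. Let $\Lambda_\perp=\operatorname{diag}(\lambda_2,\dots,\lambda_d)$ and $S=\mathbb E[Y_1^2Y_\perp Y_\perp^\top]$. Under either assumption $S$ is positive definite. Hence so is the solution $\Gamma$ of
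$$
(\lambda_1I-\Lambda_\perp)\Gamma+\Gamma(\lambda_1I-\Lambda_\perp)=S. \tag{3}
$$
For Gaussian data, $\Gamma$ is the stationary covariance of the Ornstein–Uhlenbeck process in the third phase of [15]. The same matrix turns out to control the first phase along the whole equator. For $G\sim N(0,\Gamma)$, set
$$
g(v)=\|v_\perp\|^q\;\mathbb E\left|v_1+\sqrt\beta\,G\cdot v_\perp\right|^{-q}.
$$

**Theorem 3.2.** *Under either assumption, fix $q,\rho\in(0,1)$. There are $c,C>0$ such that, for small $\beta$, we have $g\le C\beta^{-1/2}$ everywhere, and*
$$
g(v)\ge c,\qquad \mathbb E\,g(v')\le\left(1-q\Delta\beta+C\beta^{3/2}\right)g(v)\qquad\text{whenever }\|v_\perp\|\ge\rho .
$$

Combining the two functions gives a bound valid from every starting point.

**Proposition 3.3.** *Under Assumption 2.1, fix $\alpha\in(0,1)$ and $\zeta\in(0,\kappa)$, and let $f_\beta=\exp(\alpha\min\{V,\zeta\}/\beta)$. There is $C$ such that, for every small constant stepsize $\beta$, every $m$ and every $v^{(0)}$,*
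$$
\mathbb E\,f_\beta(v^{(m)})\le C\beta^{-1/2}e^{-\alpha\Delta\beta m}f_\beta(v^{(0)})+C .
$$

## 4 Global Analysis of the Failure Probability

### 4.1 Returning and Waiting

We first explain the constant informally. Measure time by the sum of the stepsizes. Returning from a pole to the saddle $e_2$ at stepsize $\beta$ has probability about $e^{-\kappa/\beta}$. Staying there for time $s$ has probability about $e^{-\Delta s}$.

The stepsize $\beta(s)$ used when time $s$ remains should therefore satisfy $\kappa/\beta(s)+\Delta s\ge L$. This suggests
$$
n=\int\frac{ds}{\beta(s)}\ge\frac1\kappa\int_0^{L/\Delta}(L-\Delta s)\,ds=\frac{\sigma_*^2L^2}{2}.
$$
Equality corresponds to $\beta_t=(2\lambda_1\lambda_2t)^{-1/2}$.

An arbitrary schedule may oscillate and may contain very large steps. The proof handles oscillation by averaging over the time of the return. It shows that large steps either have little effect or act as a restart.

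### 4.2 Sample Complexity Bounds

**Theorem 4.1.** *Under Assumption 2.1, fix $\varepsilon_0<1$. As $\delta\to0$, uniformly in $\varepsilon\in(0,\varepsilon_0]$, both $N(\varepsilon,\delta)$ and $\overline N(\varepsilon,\delta)$ equal*
$$
(1+o(1))\,\sigma_*^2\left(\frac{L^2}{2}+\frac{2L}{\varepsilon}\right).
$$

The schedule in the proof starts with a staircase approximation of $(2\lambda_1\lambda_2t)^{-1/2}$. After a short transition, it increases $1/\beta_t$ by $\Delta$ at each step.

**Theorem 4.2.** *Under Assumption 2.1, fix $\varepsilon\in(0,1)$ and allow only constant schedules. As $\delta\to0$, both sample complexities equal $(1+o(1))\sigma_*^2L^2/\varepsilon$.*

**Theorem 4.3.** *Under Assumption 2.2, fix $\varepsilon\in(0,1)$ and allow all schedules with values in $[0,1/B]$. There are $c,C>0$ such that both sample complexities lie between $cL^2$ and $CL^2$ for small $\delta$.*

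## 5 Concluding Remarks

**Statistical Efficiency.** When $\varepsilon\to0$, the argument at the start of §A.6 shows that every rotation-equivariant estimator needs $(1-o(1))2\sigma_*^2L/\varepsilon$ samples. By Theorem 4.1, Oja's iteration attains this bound exactly when $\varepsilon\log(1/\delta)\to0$.

**Other Initializations.** Suppose the initial law is chosen without knowledge of the eigenvectors. Averaging over their orientation reduces the problem to a uniform start, so the lower bound holds for some orientation.

**Further Questions.** Our error terms depend on $d$ and $\Lambda$, and the lower bounds do not cover stepsizes chosen from the data. Growing dimension, adaptive stepsizes and subspace learning remain open.

## A Proofs

The positive constants $c,C$ may change between lines. They depend on the law of $Y$ and on parameters declared fixed, but never on the schedule, the starting point or $\delta$. The data are Gaussian except in §A.2, which covers both assumptions, and §A.8.

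### A.1 Proof of Theorem 3.1

Put $\xi=Y\cdot v$ and $D_\beta=(V(v')-V(v))/\beta$. As $\beta\to0$, $D_\beta$ tends to
$$
D_0=\xi\,(p\cdot Y),\qquad p=2\left(\Lambda^{-1}v-(v^\top\Lambda^{-1}v)v\right).
$$
We have $\|v+\beta\xi Y\|^2\ge1+2\beta\xi^2$, and $V\circ\Pi$ has bounded Hessian outside the open unit ball. Hence $|D_\beta-D_0|\le C\beta\|Y\|^4$.

For any vector $x$, the Cauchy–Schwarz inequality gives
$$
(x\cdot v+\beta\xi\,x\cdot Y)^2\le(1+2\beta\xi^2)\left((x\cdot v)^2+\tfrac\beta2(x\cdot Y)^2\right).
$$
Thus $(x\cdot v')^2\le(x\cdot v)^2+\frac\beta2(x\cdot Y)^2$. Summing over $x=\lambda_k^{-1/2}e_k$ gives $D_\beta\le\frac12Y^\top\Lambda^{-1}Y$, and the same bound holds for $D_0$. Since $\alpha<1$,
$$
\left|\mathbb E e^{\alpha D_\beta}-\mathbb E e^{\alpha D_0}\right|\le C\beta\,\mathbb E\left[\|Y\|^4e^{\alpha Y^\top\Lambda^{-1}Y/2}\right]\le C\beta .
$$

For a centered Gaussian pair with covariance $r$ and product of variances $P$, the exponential of the product has mean $((1-r)^2-P)^{-1/2}$ whenever this mean is finite. Let $\nu=(v^\top\Lambda v)(v^\top\Lambda^{-1}v)-1$. For the pair $(\xi,\alpha p\cdot Y)$ we have $r=-2\alpha\nu$ and $P=4\alpha^2\nu(1+\nu)$. Therefore
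$$
\mathbb E e^{\alpha D_0}=(1+4\alpha(1-\alpha)\nu)^{-1/2}.
$$
Finally, keeping only the terms with $i=1$,
$$
\nu=\sum_{i<j}v_i^2v_j^2\frac{(\lambda_i-\lambda_j)^2}{\lambda_i\lambda_j}\ge\Delta v_1^2V(v).\qquad\square
$$

### A.2 Proof of Theorem 3.2

For a standard normal $\chi$, let $\Psi(y,r)=\mathbb E|y+\sqrt r\chi|^{-q}$. The heat equation and scaling give
$$
\partial_r\Psi=\tfrac12\partial_y^2\Psi,\qquad y\,\partial_y\Psi+2r\,\partial_r\Psi=-q\Psi. \tag{4}
$$
Put $h(y,w)=\|w\|^q\Psi(y,w^\top\Gamma w)$, so that $g(v)=\beta^{-q/2}h(v_1/\sqrt\beta,v_\perp)$. The function $h$ is homogeneous of degree zero. It is bounded because $\Psi\le Cr^{-q/2}$.

For $\rho/2\le\|w\|\le2$ and $j+k\le3$,
$$
h\ge c(1+|y|)^{-q},\qquad \|\partial_y^j\nabla_w^kh\|\le C(1+|y|)^{-q-j}. \tag{5}
$$
To obtain the derivative bounds, split $|y|^{-q}$ into an integrable part with compact support and a smooth part, and convolve each with the Gaussian density. The pointwise bounds on $g$ follow from boundedness of $h$ and (5).

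By homogeneity we may omit the normalization in (1). The increments of $y=v_1/\sqrt\beta$ and $w=v_\perp$ are then $\hat y=\sqrt\beta\,Y_1\xi$ and $\hat w=\beta Y_\perp\xi$. They satisfy
$$
\mathbb E\hat y=\beta\lambda_1y,\qquad \mathbb E\hat w=\beta\Lambda_\perp w,\qquad \mathbb E\hat y^2=\beta w^\top Sw+O(\beta^{3/2}|y|).
$$

Apply Taylor's formula on the event $\|Y\|\le\beta^{-1/8}$, where $|\hat y|\le1$ and $\|\hat w\|\le\rho/2$. The complement contributes less than any power of $\beta$, whereas $h(y,w)\ge c\sqrt\beta$. By (5),
$$
\mathbb E\,h(y+\hat y,w+\hat w)=h+\beta\left[\lambda_1y\,\partial_yh+(\Lambda_\perp w)\cdot\nabla_wh+\tfrac12(w^\top Sw)\,\partial_y^2h\right]+O(\beta^{3/2})\,h .
$$
Equation (3) says that $w^\top(\Lambda_\perp\Gamma+\Gamma\Lambda_\perp+S)w=2\lambda_1w^\top\Gamma w$. Together with (4), this shows that the bracket equals
$$
-q\left(\lambda_1-\frac{w^\top\Lambda_\perp w}{\|w\|^2}\right)h\le-q\Delta h.\qquad\square
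$$

### A.3 Proof of Proposition 3.3

Let $a=\alpha/\beta$ and fix $q\in(\alpha,1)$. By Theorem 3.2, there is a constant $A$ with $Ag\ge1$ on $\{V\ge\zeta/2\}$. Set
$$
F=\min\left\{e^{aV},\;e^{a\zeta}\max(1,Ag)\right\},\qquad\text{so that}\qquad f_\beta\le F\le C\beta^{-1/2}f_\beta .
$$

Suppose the second entry attains the minimum at $v$. Then $V(v)\ge\zeta$. Since $\|v'-v\|\le C\beta\|Y\|^2$, we have $\mathbb P(V(v')<\zeta/2)\le e^{-c/\beta}$. For small $\beta$, Theorem 3.2 gives
$$
\mathbb EF(v')\le e^{a\zeta}\left(A\,\mathbb Eg(v')+e^{-c/\beta}\right)\le(1-\alpha\Delta\beta)F(v).
$$

Otherwise $V(v)\le\zeta+C\beta\log(1/\beta)\le(\zeta+\kappa)/2$, and (2) gives $\mathbb EF(v')\le F(v)e^{-cV(v)+C\beta}$. If $V(v)$ exceeds a large fixed multiple of $\beta$, the last factor is at most $1-\Delta\beta$. If it does not, then $F(v)\le C$.

In all cases $\mathbb EF(v')\le(1-\alpha\Delta\beta)F(v)+C\beta$. Iterating proves the claim. $\square$

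### A.4 Upper Bound in Theorem 4.1

Fix $\eta>0$ and an integer $K\ge1/\eta$. Let $L'=(1+\eta)L$.

**Leaving the equator.** Choose $\alpha<1$ and $\zeta<\kappa$ with $(1+\eta)\alpha\zeta>\kappa$. For $k=1,\dots,K$, run an epoch of $m_k=\lceil\sigma_*^2kL'^2/K^2\rceil$ steps of size $b_k=\kappa K/(kL')$.

Write $f_k=f_{b_k}$ and $f_0=1$. Then $\Delta b_km_k\ge L'/K$ and $f_k\le e^{\alpha L'/K}f_{k-1}$. By Proposition 3.3, the mean $x_k$ of $f_k$ at the end of epoch $k$ satisfies $x_k\le C\sqrt L\,x_{k-1}+C$. After the last epoch, Markov's inequality gives
$$
\mathbb P(V>\zeta)\le CL^{K/2}e^{-\alpha\zeta L'/\kappa}=o(\delta).
$$
These epochs use at most $(1+\eta)^3\sigma_*^2L^2/2+K$ samples.

**Refining the estimate.** Restart the counter at a point with $V\le\zeta$. Set
$$
m_0=\lceil L^{7/4}\rceil,\qquad m=\lceil2(1+\eta)^2\sigma_*^2L/\varepsilon\rceil,\qquad \beta_t^{-1}=L^{3/2}+\Delta(t-m_0)_+,
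$$
and run $m_0+m$ steps.

We now use (2) with $\alpha'=1/(2+2\eta)$ in place of $\alpha$, and put $a_t=\alpha'/\beta_t$. Let $\zeta_1=(\zeta+\kappa)/2$. Since $\alpha'<1/2$, there is $\zeta_2\in(0,\kappa)$ with $c_{\zeta_2}>\alpha'\Delta$. Let $\tau$ be the first $t$ at which $V(v^{(t)})$ exceeds its threshold, namely $\zeta_1$ for $t<m_0$ and $\zeta_2$ for $t\ge m_0$.

The increment $a_t-a_{t-1}$ is $0$ for $t\le m_0$ and $\alpha'\Delta$ afterward. On $\{\tau\ge t\}$, inequality (2) therefore bounds the conditional mean of $e^{a_tV(v^{(t)})}$ by
$$
\exp\left((1-c\beta_t)a_{t-1}V(v^{(t-1)})+C\beta_t\right).
$$
Let $y_t=\mathbb E[e^{a_tV(v^{(t)})};\tau\ge t]$. Jensen's inequality gives $y_t\le e^{C\beta_t}y_{t-1}^{1-c\beta_t}$, so
$$
\log y_t\le C+a_0\zeta\exp\Big(-c\sum_{i=1}^t\beta_i\Big).
$$
In particular, $y_t\le C$ for $t\ge m_0$. It follows that
$$
\mathbb P(\tau\le m_0+m)\le Cm_0e^{-a_0(\zeta_1-\zeta)}+C\sum_{t\ge m_0}e^{-a_t\zeta_2}\le e^{-cL^{3/2}} .
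$$
The probability of failing with $\tau>m_0+m$ is at most $Ce^{-\alpha'\Delta m\kappa\varepsilon}\le Ce^{-(1+\eta)L}$.

The total failure probability is $o(\delta)$, uniformly in $\varepsilon$ and in the starting point. Since $\eta$ is arbitrary, the upper bound follows. $\square$

### A.5 Lemmas for the Lower Bounds

From now on, $v^{(0)}$ is uniform in all lower bounds. For a rotation $R$, let
$$
\ell_R(y)=\tfrac12\left[(Ry)^\top\Lambda^{-1}Ry-y^\top\Lambda^{-1}y\right].
$$
For every $F\ge0$, a change of variables gives
$$
\mathbb EF(Y)=\mathbb E\left[F(RY)e^{-\ell_R(Y)}\right]. \tag{6}
$$
Let $\mathbb Q$ be the law of a run in which $m$ specified samples are rotated by $R$. By (6) and Hölder's inequality, for every event $\mathcal A$ and every $\gamma>0$,
$$
\mathbb P(\mathcal A)\ge\mathbb Q(\mathcal A)^{1+1/\gamma}\left(\mathbb Ee^{\gamma\ell_R(Y)}\right)^{-m/\gamma}. \tag{7}
$$
If all samples are rotated, the iterate at time $t$ has the law of $Rv^{(t)}$.

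Let $R_\varphi$ be the rotation by $\varphi$ in the plane of $e_1,e_2$. Then
$$
\ell_{R_\varphi}(y)=\frac\kappa2\left[(y_1^2-y_2^2)\sin^2\varphi+y_1y_2\sin2\varphi\right],\qquad \mathbb E\,\ell_{R_\varphi}(Y)=\frac{\sin^2\varphi}{2\sigma_*^2}. \tag{8}
$$
For fixed $\gamma$, expanding at $\varphi=0$ yields
$$
\gamma^{-1}\log\mathbb Ee^{\gamma\ell_{R_\varphi}(Y)}=\frac{(1+\gamma)\varphi^2}{2\sigma_*^2}+O(|\varphi|^3). \tag{9}
$$

**Lemma A.1.** *For every schedule, every $t\le n$, every unit $x$ and all $0<\rho\le c$,*
$$
\mathbb P(|x\cdot v^{(t)}|\ge\rho)\ge d^{-2}e^{-Cn\rho^2}.
$$

*Proof.* Let $x_1,\dots,x_{d-1}$ be an orthonormal basis of $x^\perp$, and let $\sin\psi=4\sqrt d\rho$. Choose rotations $O_j$ with $\|O_j-I\|\le C\rho$ and $O_j^\top x=x\cos\psi+x_j\sin\psi$. Put $O_0=I$.

If $v$ is a unit vector with $|x\cdot v|<\rho$, then $|x_j\cdot v|\ge1/(2\sqrt d)$ for some $j$, and hence $|x\cdot O_jv|\ge\rho$. So $\mathbb P(|x\cdot O_jv^{(t)}|\ge\rho)\ge1/d$ for some $j\ge0$.

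The function $R\mapsto\mathbb Ee^{\ell_R(Y)}$ is smooth near $I$. It attains its minimum value 1 at $I$, by (6) and Jensen's inequality. Its value at $O_j$ is therefore at most $1+C\rho^2$. Apply (7) with $\gamma=1$. $\square$

**Lemma A.2.** *Let $\beta\ge\beta_0>0$ and $0<\rho\le1$. On the cap $\{z:z\cdot v\ge\rho/2\}$, the law of $v'$ has density at least $c(\beta_0)\exp(-C/(\beta_0\rho^2))$, where $C$ depends only on $\Lambda$.*

*Proof.* Write $Y=\xi v+\tilde Y$ with $\tilde Y\perp v$. Then $v'=\Pi(v+w)$, where $w=k\tilde Y$ and $k=\beta\xi/(1+\beta\xi^2)$.

For $\xi\in[\beta_0^{-1/2},2\beta_0^{-1/2}]$ we have $k\in[\sqrt{\beta_0}/4,\sqrt{\beta_0}]$. Integrating over these $\xi$ shows that $w$ has density at least $c(\beta_0)e^{-C\|w\|^2/\beta_0}$ on $v^\perp$. The map $w\mapsto\Pi(v+w)$ has Jacobian at most 1, and the preimage of the cap lies in $\{\|w\|\le2/\rho\}$. $\square$

Let $\mathcal E=\operatorname{span}\{e_k:\lambda_k\ge\lambda_2\}$ and $\mathcal C=\{x:\|x_{\mathcal E^\perp}\|\le\|x_{\mathcal E}\|\}$.

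**Lemma A.3.** *Let $M$ be a product of matrices from (1), split into consecutive blocks $M_j$ with $\|M_j-e^{\tau_j\Lambda}\|\le\omega$. Assume that all $\tau_j$ lie in $[1,3]$, or that there is a single block with $0\le\tau_1<1$. Put $s=\sum_j\tau_j$ and $u=\Pi M^\top e_1$. For small $\omega$, with constants depending only on $\Lambda$:*

1. *$u$ and $\Pi Me_1$ are within $C\omega$ of $e_1$.*
2. *For unit $v$, $\ \sin\angle(Mv,Me_1)\le Ce^{-(\Delta-C\omega)s}/|u\cdot v|$.*
3. *For unit $v\in\mathcal C$, $\ |e_1\cdot\Pi Mv|\le Ce^{(\Delta+C\omega)s}|u\cdot v|$.*

*Proof.* The case $s<1$ is immediate. Otherwise there are at most $s$ blocks, and submultiplicativity gives
$$
\|M\|\le e^{(\lambda_1+\omega)s},\qquad \|{\wedge^2}M\|\le e^{(\lambda_1+\lambda_2+2\omega)s}.
$$

Suppose $\|x_\perp\|\le rx_1$ with $r\le1$. Then
$$
(M_jx)_1\ge(e^{\lambda_1\tau_j}-2\omega)x_1,\qquad\|(M_jx)_\perp\|\le(re^{\lambda_2\tau_j}+2\omega)x_1 .
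$$
The cone with $r=C\omega$ is thus invariant under every $M_j$, and likewise under every $M_j^\top$. This proves part 1. It also shows that $\|Me_1\|$ and $\|M^\top e_1\|$ are at least $e^{(\lambda_1-C\omega)s}$.

Part 2 now follows from $\sin\angle(Mv,Me_1)\le\|{\wedge^2}M\|/(\|Mv\|\|Me_1\|)$ and $\|Mv\|\ge\|M^\top e_1\|\,|u\cdot v|$.

The same cone computation for $\mathcal E\oplus\mathcal E^\perp$ shows that $\mathcal C$ is invariant and that $\|Mv\|\ge ce^{(\lambda_2-C\omega)s}$ for unit $v\in\mathcal C$. Since $|e_1\cdot Mv|\le\|M\|\,|u\cdot v|$, part 3 follows. $\square$

**Lemma A.4.** *Let $\vartheta_*\in(0,\pi/2]$ and $\eta>0$. There are $T>0$ and a step function $\varphi:(0,T]\to[-\pi/2,\pi/2]$ with*
$$
\int_0^T\frac{\sin^2\varphi}{2\sigma_*^2}\le(1+\eta)\kappa\sin^2\vartheta_*,
$$
*such that the solution of $\dot x=R_\varphi\Lambda R_\varphi^\top x$, $x(0)=e_1$, has polar angle in $(\vartheta_*,\vartheta_*+\eta)$ at time $T$.*

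*Proof.* The solution stays in the plane of $e_1,e_2$. Its angle obeys $\dot\vartheta=\frac\Delta2\sin2(\varphi-\vartheta)$. For small $\psi>0$, use
$$
\varphi=\vartheta+\max\{\psi,\min\{\vartheta,\pi/2-\psi\}\}
$$
until $\vartheta=\vartheta_*+\psi$, which happens in finite time.

While $\psi\le\vartheta\le\pi/2-\psi$ we have $\varphi=2\vartheta$, and the integrand contributes $\kappa\sin2\vartheta\,d\vartheta$. The remaining portions last time $O(1)$ and have $\sin^2\varphi=O(\psi^2)$. The integral therefore tends to $\kappa\sin^2\vartheta_*$ as $\psi\to0$.

Fix a small $\psi$ and approximate $\varphi$ by a step function. Reducing its values modulo $\pi$ changes neither the equation nor the integral. $\square$

### A.6 Lower Bound in Theorem 4.1

Take any sequence $\delta\to0$, with accuracies $\varepsilon\le\varepsilon_0$ and schedules of length $n$ that fail with probability at most $\delta$. Passing to a subsequence, assume that $\varepsilon L$ converges in $[0,\infty]$. Fix a small $\eta>0$ and let $\theta=\arcsin\sqrt\varepsilon$.

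**The case $\varepsilon L\to0$.** Put $\phi=(1+\eta)\theta$. The lines spanned by $R_{\phi}e_1$ and $R_{-\phi}e_1$ are at angle $2\phi$. Hence, for every unit $z$, one of $R_{\pm\phi}z$ is at angle at least $\phi$ from the line $\mathbb Re_1$.

For one choice of sign, rotating all samples therefore gives failure probability at least $1/2$. Equations (7) and (9), with $\gamma=\eta$, give $n\ge(1-C\eta)2\sigma_*^2L/\varepsilon$. This suffices, because $L^2=o(L/\varepsilon)$.

**Parameters.** In the remaining cases we may assume $n\le C_0L^2$ for a constant $C_0$, since otherwise the bound holds trivially. Take $\varphi$ from Lemma A.4 with $\vartheta_*=\pi/2$. Divide $(0,T]$ into pieces of lengths $\tau_j\le1$ on which $\varphi$ has constant values $\varphi_j$.

We then choose, in this order, $\omega$ small, $b$ small, $\bar b$ large and $T_1>3$ large. Below, $c$ and $C$ depend only on $\Lambda,\varepsilon_0,C_0$. Terms $O(\cdot)$ and $o(\cdot)$ may depend on all the parameters, but are uniform over schedules and times.

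Call step $i$ *large* if $\beta_i>b$. Let
$$
s_t=\sum_{i>t}\beta_i\mathbf 1\{\beta_i\le b\},
$$
and call $s_t-s_{t'}$ the *duration* of the index interval $(t,t']$. Call $t$ *critical* if one of the following holds:

- $t=0$;
- $\beta_t>\bar b$;
- step $t$ is large, and the preceding large step $t'$ satisfies $s_{t'}-s_t\le T_1$.

Let $t_*$ be the last critical index. After $t_*$, all steps are at most $\bar b$, and large steps are separated by duration more than $T_1$.

**Step 1: regular intervals.** Consider a product $M$ of small steps with duration $\tau\le3$. Telescoping writes $M-\mathbb EM$ as a sum of martingale differences. This gives $\mathbb E\|M-\mathbb EM\|_F^2\le C\sum_i\beta_i^2\le Cb$. Also $\|\mathbb EM-e^{\tau\Lambda}\|\le Cb$. For small $b$, the event
$$
\|M-e^{\tau\Lambda}\|\le\omega \tag{10}
$$
therefore has probability at least $e^{-\omega/2}$.

A block after $t_*$ of duration at most 3 contains at most one large step. If it contains one, apply the preceding moment bounds on both sides of that step, and require $\bar b\|Y\|^2\le c\omega$ for its sample. Then (10) has probability at least some $p_0=p_0(\omega,\bar b)>0$.

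Split each interval in $(t_*,n]$ deterministically into blocks of duration in $[1,3]$, or keep it as one block if its duration is below 1. Call the interval *regular* if all its blocks satisfy (10). An interval of duration $s$ contains at most $1+s/T_1$ large steps. Taking $T_1\ge2\log(1/p_0)/\omega$ gives
$$
\mathbb P(\text{the interval is regular})\ge p_0e^{-\omega s}. \tag{11}
$$

Suppose $(t,n]$ is regular, with product $M$ and $u=\Pi M^\top e_1$. By Lemma A.3(3), the run fails whenever
$$
v^{(t)}\in\mathcal C\qquad\text{and}\qquad|u\cdot v^{(t)}|\le r_t:=ce^{-(\Delta+C\omega)s_t}. \tag{12}
$$

**Step 2: a critical index acts as a restart.** We claim that for every unit $x$ and every measurable subset $D$ of the sphere within distance $1/L$ of $x$,
$$
\mathbb P\big(v^{(t_*)}\in D\cup(-D)\big)\ge e^{-\eta L-O(1)}|D|, \tag{13}
$$
where $|D|$ is surface measure. This is clear if $t_*=0$.

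Suppose $\beta_{t_*}>\bar b$. Take $\rho^2=c\eta/L$. By Lemma A.1, $|x\cdot v^{(t_*-1)}|\ge\rho$ with probability at least $d^{-2}e^{-\eta L/2}$. On that event, one of $\pm D$ lies in the cap of Lemma A.2. For large $\bar b$ we have $C/(\bar b\rho^2)\le\eta L/2$, and (13) follows.

In the last case, let $t'$ be the preceding large step, and let $M'$ be the product strictly between $t'$ and $t_*$. Markov's inequality for $\sum_i\beta_i\|Y^{(i)}\|^2$ gives $\|M'\|\le e^{2T_1\operatorname{tr}\Lambda}$ with probability at least $1/2$.

Given $M'$ and $v^{(t'-1)}$, Lemma A.2 bounds the density of $v^{(t')}$ below on a cap of fixed size. Thus $|(\Pi M'^\top x)\cdot v^{(t')}|\ge c$ with probability bounded below. On these two events,
$$
|x\cdot v^{(t_*-1)}|\ge ce^{-2T_1\operatorname{tr}\Lambda}.
$$
A second application of Lemma A.2 proves (13).

Now condition on the samples in $(t_*,n]$, and suppose this interval is regular. Take $x=\Pi(e_2-(u\cdot e_2)u)$, which is orthogonal to $u$ and close to $e_2$. The points within $1/L$ of $x$ that satisfy (12) have measure at least $cL^{-d}r_{t_*}$. By (11) and (13),
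$$
L\le\eta L+(\Delta+C\omega)s_{t_*}+O(\log L).
$$
For small $\omega$ and large $L$, it follows that
$$
s_{t_*}\ge(1-2\eta)L/\Delta. \tag{14}
$$

**Step 3: reaching the pole.** We claim that if $s_t\le(1-3\eta)L/\Delta$, then
$$
\mathbb P\big(\|v^{(t)}-e_1\|\le C\omega\big)\ge e^{-o(L)}. \tag{15}
$$
By (14), there is $t'\ge t_*$ such that $(t',t]$ has duration in $[\sqrt L,\sqrt L+1]$. This interval is regular with probability $e^{-o(L)}$.

The vector $u$ associated with it is independent of $v^{(t')}$. By Lemma A.1, $|u\cdot v^{(t')}|\ge1/L$ with conditional probability at least $c$. Parts 1 and 2 of Lemma A.3 then put $v^{(t)}$ within $C\omega$ of $\pm e_1$. The two signs are equally likely, which proves (15).

**Step 4: returning and waiting.** Fix $s\in[\sqrt L,(1-4\eta)L/\Delta]$, and consider the window
$$
(t_1,t_2]=\{i:s\le s_i<s+T\}.
$$
Assign to step $i$ the angle $\varphi(s+T-s_i)$. This splits the window into pieces whose durations are within $b$ of the $\tau_j$. Let $n_j$ be the number of steps in piece $j$, and let $M_j$ be their product. Define
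$$
J(s)=\sum_{i\in(t_1,t_2]}\frac{\sin^2\varphi(s+T-s_i)}{2\sigma_*^2}=\sum_j\frac{n_j\sin^2\varphi_j}{2\sigma_*^2}.
$$

For $\mu\in[0,1]$, rotate the samples in piece $j$ by $R_{\mu\varphi_j}$. Let $\mathcal L(\mu)$ be the sum of the corresponding terms $\ell_R(Y^{(i)})$. Since $|\varphi_j|\le\pi/2$, equation (8) gives $\mathbb E\mathcal L(\mu)\le J(s)$.

On piece $j$, the two coefficients in (8) are at most $C|\sin\varphi_j|$, uniformly in $\mu$. They multiply two sums that do not depend on $\mu$ and have variance $O(n_j)$. Therefore
$$
\mathbb E\sup_\mu|\mathcal L(\mu)-\mathbb E\mathcal L(\mu)|^2=O(J(s)).
$$
By Step 1, all pieces satisfy (10) with probability bounded below. Chebyshev's inequality then gives an event $H$, determined by the samples in the window and of probability bounded below, on which
$$
\max_j\|M_j-e^{\tau_j\Lambda}\|\le C\omega,\qquad\sup_\mu\mathcal L(\mu)\le(1+\eta)J(s)+O(1). \tag{16}
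$$

Intersect $H$ with the event in (15) at time $t_1$ and with regularity of $(t_2,n]$. These three events are independent. In the rotated run, the iterate at time $t_2$ is
$$
z(\mu)=\Pi\Big[\prod_jR_{\mu\varphi_j}M_jR_{\mu\varphi_j}^\top\;v^{(t_1)}\Big],
$$
with later pieces on the left. On the intersection, $z$ has Lipschitz constant $O(1)$.

For small $\omega$, $z(\mu)$ is uniformly close to the normalized endpoint of the planar flow in Lemma A.4 with control $\mu\varphi$. That endpoint is $e_1$ for $\mu=0$, and it has negative first coordinate for $\mu=1$. The vector $u$ of $(t_2,n]$ is close to $e_1$. Hence
$$
z(\mu)\in\mathcal C\ \text{ for all }\mu,\qquad u\cdot z(0)>0>u\cdot z(1).
$$
By the intermediate value theorem, $z(\mu)$ satisfies (12) for a set of $\mu$ of length at least $e^{-O(1)}r_{t_2}$.

Apply (6) to the samples in the window and average over $\mu\in[0,1]$. Using (11), (15) and (16),
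$$
\delta\ge\mathbb E\int_0^1\mathbf 1\{\text{the rotated run fails}\}\,e^{-\mathcal L(\mu)}\,d\mu\ge\exp\big(-(1+\eta)J(s)-(\Delta+C\omega)s-o(L)\big).
$$
Thus
$$
(1+\eta)J(s)\ge L-(\Delta+C\omega)s-o(L). \tag{17}
$$

**Step 5: averaging over the return time.** Let $t_0=\max\{t:s_t\ge\sqrt L\}$. Integrate (17) over the range of $s$ in Step 4. Only steps $i\le t_0$ contribute to $\int J(s)\,ds$. By Lemma A.4, each contributes at most $(1+\eta)\kappa$. Hence $(1+\eta)^2\kappa t_0\ge(1-C\eta)L^2/(2\Delta)$, and
$$
t_0\ge(1-C\eta)\,\sigma_*^2L^2/2. \tag{18}
$$
This finishes the proof when $\varepsilon L\to\infty$.

**Step 6: the samples after $t_0$.** It remains to treat $\varepsilon\asymp1/L$. By (11) and (15), with probability $e^{-o(L)}$ the interval $(t_0,n]$ is regular and $v=v^{(t_0)}$ is within $C\omega$ of $e_1$. Let $M$ be the product over this interval, and let $\phi=(1+\eta)\theta$.

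Rotating its samples by $\pm\phi$ produces the outputs $R_{\pm\phi}\Pi MR_{\mp\phi}v$. By Lemma A.3(2), both vectors $MR_{\mp\phi}v$ lie within angle $Ce^{-c\sqrt L}=o(\theta)$ of the line through $Me_1$. As in the first case, at least one of the two outputs is a failure.

So one of the two rotated runs fails with probability at least $e^{-o(L)}$. Equations (7) and (9), with $\gamma=\eta$, give
$$
n-t_0\ge(1-C\eta)\,2\sigma_*^2L/\varepsilon .
$$
Adding (18) and letting $\eta\to0$ completes the proof. $\square$

### A.7 Proof of Theorem 4.2

Proposition 3.3 with $\zeta=\kappa\varepsilon$ bounds the failure probability from any starting point by
$$
C\beta^{-1/2}e^{-\alpha\Delta\beta n}+Ce^{-\alpha\kappa\varepsilon/\beta}.
$$
Take $\beta=\alpha^2\kappa\varepsilon/L$ and $n=\lceil L/(\alpha^2\Delta\beta)\rceil$. The bound is then $o(\delta)$. Letting $\alpha\to1$ gives the upper bound.

For the lower bound, assume $n\le C_0L^2$. Repeat §A.6 with the path of Lemma A.4 for $\vartheta_*=\theta$, and with $\eta<\pi/2-\theta$. Steps 1–3 are unchanged. In particular, (14) forces $\beta\le b$ and $n\beta\ge(1-2\eta)L/\Delta$.

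Use the window of Step 4 with $s=0$ and $\mu=1$. Since $n_j\le\tau_j/\beta+1$, we have $J(0)\le(1+\eta)\kappa\varepsilon/\beta+O(1)$. For small $\omega$, the rotated run fails on the intersection of $H$ with the event in (15). Then (6) and (16) give
$$
L\le(1+\eta)^2\kappa\varepsilon/\beta+o(L).
$$
Combining the two bounds yields $n\ge(1-C\eta)L^2/(\Delta\kappa\varepsilon)$, as required. $\square$

### A.8 Proof of Theorem 4.3

**Upper bound.** Replace $V$ by $\operatorname{err}$ and $\kappa$ by 1. In the notation of §A.1, we now have $D_\beta=D_0+O(\beta)$, where
$$
D_0=-2v_1\xi(Y_1-\xi v_1),\qquad |D_0|\le2B|v_1|\sqrt V,\qquad\mathbb ED_0\le-2\Delta v_1^2V .
$$
For a small fixed $\alpha$, this gives $\mathbb Ee^{\alpha D_\beta}\le1-\alpha\Delta v_1^2V+C\beta$. Thus (2) holds with some $c_\zeta>0$ for every $\zeta<1$.

The proof of Proposition 3.3 uses only (2), Theorem 3.2 and a tail bound on one step, so the proposition remains valid. The choice of $\beta$ and $n$ in §A.7 then gives $n=O(L^2)$.

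**Lower bound.** Here the duration of an interval is the sum of all its stepsizes. Suppose the final interval $(t,n]$ has duration $s$ and product $M$. The singular values of $M$ lie in $[1,e^{Bs}]$. With $u=\Pi M^\top e_1$, the run therefore fails whenever
$$
|u\cdot v^{(t)}|\le ce^{-Bs}. \tag{19}
$$

Let $T$ be a large constant and put $C_1=16(T+1/B)$. If the whole schedule has duration at most $C_1\sqrt n$, then (19) at $t=0$ gives failure probability at least $ce^{-C\sqrt n}$.

Otherwise, working backward from $n$, form $\lceil\sqrt n\rceil$ disjoint windows. Each consists of eight pieces of duration in $[T,T+1/B]$. Some window has $m\le\sqrt n$ steps, and the duration after it is at most $C_1\sqrt n$.

Condition on $v^{(0)}$ and on all samples outside this window. This fixes the incoming iterate $v$ and the vector $u$ at the end of the window. Let $O_\psi$ be rotation by $\psi$ in a plane containing $u$ and $v$.

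Let $2\rho$ be the radius of the ball in Assumption 2.2, and let $U$ be a ball of small fixed radius about $\rho v$. If every sample in a piece equals $\rho v$, the product over that piece is $I+kvv^\top$ with $k\ge\rho^2T$. By telescoping, moving the samples within $U$ changes this product by at most a constant, depending on $T$, times the radius of $U$.

Choose $T$ large and then $U$ small. For samples in $U$, each piece then maps the vectors within angle $\pi/3$ of $v$ to within angle $\pi/12$ of $v$.

Now rotate the samples in piece $j$ by $O_{j\mu\pi/4}$, where $\mu\in[0,1]$. By induction on $j$, the outgoing iterate $z(\mu)$ is within angle $\pi/12$ of $O_{2\pi\mu}v$. Hence $u\cdot z(\mu)$ changes sign. Its Lipschitz constant is bounded, so (19) holds for a set of $\mu$ of length at least $ce^{-C\sqrt n}$.

The joint law of the $m$ samples dominates $c^m$ times Lebesgue measure on the product of the balls in Assumption 2.2. That measure is invariant under these rotations. Integrating over $U^m$ and over $\mu$ gives
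$$
\mathbb P(\text{failure})\ge(c|U|)^m\,ce^{-C\sqrt n}\ge ce^{-C'\sqrt n}.
$$
Therefore $n\ge cL^2$ for small $\delta$. $\square$
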